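# Identifiable latent bandits without invertibility: n + 2 measurement values are enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent bandits personalize treatment quickly if a latent variable model can be learned from observational data. Existing guarantees ask that each measurement be an invertible function of the noisy patient state, which excludes severity grades, questionnaires and single biomarkers. We show that invertibility is not needed. An $n$-dimensional state, perturbed by Gaussian noise at each visit, is observed through an unknown channel that may be noisy, lossy and discrete. If the measurement takes at most $n+1$ values, the model is never identifiable. If it takes at least $n+2$ values, a generic channel identifies the state up to an affine map, against all competing channels and latent dimensions. The same conclusion holds for explicit families, including almost every leaky ReLU network with one hidden layer of width at least $n+1$ and a single output. We give a consistent estimator and a greedy algorithm that has constant regret with the learned model.

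## 1 Introduction

A follow-up visit for a chronic disease often leaves little in the record: one laboratory value, a severity grade, or answers to a few questions. The state that determines the best treatment may have many more degrees of freedom. Latent bandits [Maillard and Mannor, 2014, Hong et al., 2020] shorten the search for a treatment by inferring this state, but need a latent variable model (LVM) to do so.

Balcıoğlu et al. [2024, 2026] asked when an LVM learned from observational data is guaranteed to be correct. They studied contexts $X_t=g(Z+\eta_t)$, with patient state $Z$ and Gaussian noise $\eta_t$. For smooth invertible $g$, they proved identifiability up to an affine map and constant regret for a greedy policy. They regard invertibility as necessary. It is necessary for recovering $Z+\eta_t$ from one visit. However, a bandit needs only $Z$, and it sees the same patient many times.

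Conditions of this kind are standard in nonlinear independent component analysis [Hyvärinen and Morioka, 2016]. Known extensions allow additive noise after an injective map [Khemakhem et al., 2020, Hälvä et al., 2021], or piecewise affine maps that are invertible on part of their range [Kivva et al., 2022]. General noise has been handled by assuming an injective conditional expectation operator [Hu and Schennach, 2008], observations that preserve all predictive information [Mikulasch and Zenke, 2026], or exponential-family posteriors whose parameters fill an open set [Sahani, 2026]. These results do not cover our continuous state when the measurement takes finitely many values. In nonparametric item response theory, which does study such measurements, the latent scale is fixed by convention [Douglas, 2001].

The scale is the real difficulty. It is known that $n+1$ generic statistics distinguish almost every point of an $n$-dimensional space [Sauer et al., 1991, Barański et al., 2020]. That determines the state only up to an arbitrary reparametrization, which would destroy a linear reward model.

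**Contributions.** (1) We prove a sharp threshold for affine identifiability through an unknown channel: $n+1$ measurement values never suffice, and $n+2$ generically do. (2) We show that the LVM can then be estimated consistently, and that a greedy policy has constant regret using reward data from only $n+1$ patients per treatment. (3) We prove identifiability for three explicit families: smooth scalar measurements with enough critical points, scalar-output networks, and questionnaires with $n+1$ binary items.

## 2 Latent bandits with lossy measurements

At each visit $t$ of patient $q$, we observe a context $X_{q,t}\in\mathcal X$, choose an action $A_{q,t}\in\{1,\dots,K\}$, and receive a reward $R_{q,t}$. We take $\mathcal X$ to be a compact metric space, such as a finite set or the extended real line. Every standard Borel space can be given this form. A *channel* on $\mathbb R^n$ is any Markov kernel $\kappa(\cdot\mid w)$ from $\mathbb R^n$ to $\mathcal X$.

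**Assumption 1.** *Patients are generated independently by*

$$
\begin{aligned}
Z_q&\sim\mu, & W_{q,t}&=Z_q+\eta_{q,t},\quad \eta_{q,t}\sim\mathcal N(0,I_n),\\
X_{q,t}&\sim\kappa(\cdot\mid W_{q,t}), & R_{q,t}&=\theta_{A_{q,t}}^\top Z_q+\nu_{q,t}.
\end{aligned}
$$

*The law $\mu$ has a Lebesgue density on $\mathbb R^n$. All noise is drawn afresh at each visit. The reward noise is i.i.d., has mean zero, and is independent of everything that precedes it.*

A *model* is a triple $(n,\mu,\kappa)$, and all three parts are unknown. A different nonsingular noise covariance amounts to a linear change of coordinates. Further independent noise, before or after a nonlinearity, is part of $\kappa$. The setting of Balcıoğlu et al. is $\kappa(\cdot\mid w)=\delta_{g(w)}$ with $g$ invertible.

Let $P_z$ be the law of a context given $Z=z$. For bounded measurable $u:\mathcal X\to\mathbb C$, put $\kappa u(w)=\int u\,d\kappa(\cdot\mid w)$. With $\gamma(w)=(2\pi)^{-n/2}e^{-w\cdot w/2}$,

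$$
P_zu=\int\kappa u(w)\,\gamma(w-z)\,dw,\qquad |P_zu|\le\|u\|_\infty e^{|\operatorname{Im}z|^2/2}. \tag{1}
$$

The integral defines an entire function of $z\in\mathbb C^n$, where the dot product is extended bilinearly.

### 2.1 Identifiability

Two models are *equivalent* if they give the same law to the sequence $(X_t)_{t\ge1}$. By the law of large numbers, this means that the random measure $P_Z$ has the same law in both. We mark the competing model with tildes. A state $z$ is *distinguishable* if $P_{z'}\ne P_z$ for every other $z'\in\mathbb R^n$.

**Definition 1.** A model $(n,\mu,\kappa)$ is *identifiable* if $\mu$-almost every state is distinguishable and, for every equivalent model $(m,\tilde\mu,\tilde\kappa)$, there is an affine surjection $\phi:\mathbb R^m\to\mathbb R^n$ such that $\tilde P_s=P_{\phi(s)}$ for all $s$ and $\phi(\tilde Z)\sim\mu$.

In particular, $n$ is the smallest dimension that fits the data, and every fit of that dimension is correct up to an invertible affine map. We obtain identifiability from a property of the channel alone.

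**Definition 2.** A channel $\kappa$ is *rigid* if:

- **(R1)** Lebesgue-almost every state is distinguishable.
- **(R2)** If $\tilde\kappa$ is any channel on any $\mathbb R^m$, $U\subset\mathbb R^m$ is a ball, and $\phi:U\to\mathbb R^n$ is a real-analytic submersion with $\tilde P_s=P_{\phi(s)}$ on $U$, then $\phi$ is affine.

Some channels, such as constant ones, are clearly not rigid. We express genericity by a small random perturbation of an arbitrary channel, following the approach of Sauer et al. [1991]. Put $d=n+1$, fix distinct points $x_0,\dots,x_d\in\mathcal X$, and let

$$
\Lambda=\{k+\sqrt2\,k':k,k'\in\mathbb Z^n,\ |k'|\le2\},\qquad
b(w)=\sum_{\omega\in\Lambda}e^{-|\omega|}\big(\xi_\omega\cos(\omega\cdot w)+\xi'_\omega\sin(\omega\cdot w)\big).
$$

The vectors $\xi_\omega,\xi'_\omega$ are independent and uniform on $[-c_n,c_n]^d$, where $c_n>0$ is small enough that always $|b_j|\le(d+1)^{-2}$. The random channel $\beta$ outputs $x_j$ with probability $(d+1)^{-1}+b_j(w)$ for $j=1,\dots,d$, and outputs $x_0$ otherwise.

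**Theorem 1 (Identifiability threshold).** *Let $n\ge1$.*

*(a) If $|\mathcal X|\le n+1$, no model of latent dimension $n$ is identifiable.*

*(b) Let $|\mathcal X|\ge n+2$, possibly infinite. For every channel $\kappa_0$ on $\mathbb R^n$ and every $\varepsilon\in(0,1]$, the channel $\kappa=(1-\varepsilon)\kappa_0+\varepsilon\beta$ is rigid with probability one. Whenever $\kappa$ is rigid, $(n,\mu,\kappa)$ is identifiable for every $\mu$ with a density.*

Thus $\lceil\log_2(n+2)\rceil$ bits per visit are generically enough. The base channel and the competitor need only be measurable, and $\mu$ may be supported in an arbitrarily small ball.

The proof, in Appendices A.1–A.4, uses that $\tilde P_s$ in the identity $\tilde P_s=P_{\phi(s)}$ is entire and obeys (1). For a generic channel, $P_z$ grows in imaginary directions almost as fast as (1) permits, which leaves no room for a nonlinear entire $\phi$. This idea goes back to Pólya [1926], and Noda [1981] proved a related genericity result for factorizations in one variable. Our main task is to show that $\phi$ is entire. It is defined only locally, and its continuation could branch or escape to infinity in real directions, where $P_z$ stays bounded.

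### 2.2 Learning & inference algorithms

Without an inverse of the emission, we match each patient's empirical distribution of contexts. Fix continuous functions $u_j:\mathcal X\to[-1,1]$, $j\ge1$, whose expectations determine a distribution. Let $\psi(x)=(2^{-j}u_j(x))_j\in\ell^2$ and $\Psi_\kappa(z)=P_z\psi$. We assume that $n$ is known, together with a closed ball $\mathcal Z$ containing the support of $\mu$. The observational data consist of $Q$ patients with $T_o$ visits each.

---

**Algorithm 1** Greedy with a learned channel

*Observational data: learn the LVM*

1. Compute the average $\bar\psi_q$ of $\psi(X_{q,t})$ for each patient $q$.
2. Minimize $\max_q\|\bar\psi_q-\Psi_{\hat\kappa}(\hat z_q)\|$ over all channels $\hat\kappa$ on $\mathbb R^n$ and all $\hat z_1,\dots,\hat z_Q\in\mathcal Z$.
3. For each action $a$, take a set $I_a$ of patients who received it. Fit an affine function $\hat r_a$ of $\hat z_q$ to their average rewards under $a$ by least squares.

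*Inference time: for $t=1,2,\dots$*

4. Choose $\hat z_t\in\mathcal Z$ to minimize $\|t^{-1}\sum_{t'\le t}\psi(X_{t'})-\Psi_{\hat\kappa}(\hat z_t)\|$.
5. Play an action that maximizes $\hat r_a(\hat z_t)$.

---

For a new patient with state $z$, let $\mathrm{Reg}_T(z)$ be the expected cumulative regret given the observational data. Let $\Delta$ and $\bar\Delta$ be the smallest and largest positive reward gaps at $z$. If there are none, the regret is zero.

**Theorem 2 (Constant regret with a learned model).** *Let $\kappa$ be rigid and $|\theta_a|\le1$. Suppose each $I_a$ consists of $n+1$ patients, does not change with $Q$, and each of its members receives $a$ infinitely often. Let $Q\to\infty$ with $T_o/\log Q\to\infty$. Then, almost surely:*

*(a) There are invertible affine maps $\phi_Q$ such that $\phi_Q(\hat z_q)\to Z_q$ for every $q$.*

*(b) For $\mu$-almost every $z$, once $Q$ is large enough (depending on $z$ and the data),*

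$$
\sup_T\mathrm{Reg}_T(z)\le\frac{6400\,\bar\Delta}{\ell(z)^2\Delta^2},
$$

*where $\ell(z)>0$ depends only on $z,\kappa,\psi$ and $\mathcal Z$.*

The proof is in Appendix A.5. The logged actions and the sets $I_a$ may depend on the unobserved states, and no overlap between treatment groups is required. All other patients contribute only their contexts.

## 3 Examples and discussion

Rigidity also holds for familiar measurement models, with no perturbation.

**Theorem 3 (Explicit rigid channels).** *Let $N$ be independent noise with $|\mathbb Ee^{itN}|\ge c(1+|t|)^{-p_0}$ for some $c>0$ and $p_0\ge0$, for example Laplace noise or $N=0$. The following channels are rigid.*

*(a) $X=g(W)+N$, where $g:\mathbb R^n\to\mathbb R$ is smooth and proper and has $n+1$ affinely independent nondegenerate critical points, each the only critical point on its level set.*

*(b) $X=g(W)+N$, where $g(w)=\sum_{j=1}^Hc_j\sigma(a_j\cdot w+b_j)$, $H\ge n+1$, and $\sigma(t)=\max(t,\alpha t)$ with $0<\alpha<1$, for Lebesgue-almost all weights.*

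*(c) $X=(\mathbf 1\{a_j\cdot W+b_j+N_j>0\})_{j=0}^n$ with independent standard normal $N_j$, for Lebesgue-almost all $a_0,\dots,a_n$ and all $b_j$.*

*In (a) and (b) with $N=0$, any equivalent model with a deterministic measurable emission $\tilde g$ satisfies $\tilde g(w)=g(Aw+b)$ almost everywhere, with $AA^\top=I_n$.*

The proof is in Appendix A.6. In (a) and (b), a single real-valued measurement identifies a state of any dimension. The information comes from the critical points or kinks of $g$.

The smoothness of Gaussian noise matters. Suppose instead that $n=1$ and $\eta$ has density $e^{-|w|}/2$, and let $\kappa$ be continuous and strictly positive on a finite alphabet. Then $\kappa=(1-\partial^2)P$. For any $C^2$-small, compactly supported perturbation $\phi$ of the identity, $(1-\partial^2)(P\circ\phi)$ is another valid channel, so identifiability fails.

Our results have limits. They concern populations of long records, and Theorem 2 gives no rate in $Q$ or $T_o$. Since the proof uses analytic continuation, we expect slow rates without further structure. We do not give an efficient method for step 2 of Algorithm 1, and we do not characterize the non-rigid channels. Finite-sample guarantees for the families in Theorem 3 are a natural next step.

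## A Appendix

Constants $c,C>0$ may change from line to line. We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set.

### A.1 Rigidity implies identifiability

**Lemma 1.** *If the distinguishable states have positive Lebesgue measure, then some map $G(z)=(P_zu_{j_1},\dots,P_zu_{j_n})$ has an invertible Jacobian almost everywhere.*

*Proof.* Let $r$ be the largest dimension, over $z$, of the span of the gradients $\nabla_zP_zu_j$. By analyticity, some $r$ of these gradients are independent on an open set of full measure. Near each point of that set, the corresponding functions have level manifolds of dimension $n-r$, along which every $P_zu_j$ is constant. If $r<n$, no such point is distinguishable. Hence $r=n$. □

**Lemma 2.** *Let $\kappa$ be rigid, let $\mu$ have a density, and let $\tilde\kappa$ be a channel on $\mathbb R^m$. Suppose that either*

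*(i) $(m,\tilde\mu,\tilde\kappa)$ is a model equivalent to $(n,\mu,\kappa)$, or*

*(ii) $m=n$ and $P_z\in\{\tilde P_s:s\in\mathbb R^n\}$ for $\mu$-almost every $z$.*

*Then $\tilde P_s=P_{\phi(s)}$ on $\mathbb R^m$ for an affine surjection $\phi$. In case (i), $\phi(\tilde Z)\sim\mu$.*

*Proof.* Take $G$ from Lemma 1 and define $\tilde G$ with the same test functions. Choose a ball $B$ with $\mu(B)>0$ on which $G$ is a diffeomorphism. The map $\phi=(G|_B)^{-1}\circ\tilde G$ is analytic on the open set $\tilde G^{-1}(G(B))$. If $\tilde P_s=P_z$ with $z\in B$, then $z=\phi(s)$.

Let $B_0$ be $B$ without the critical values of $\phi$. By Sard's theorem, $\mu(B_0)>0$. Put
$$E=\{s:\tilde P_s=P_z\text{ for some }z\in B_0\}.$$
This set has positive Lebesgue measure. In case (i), this follows from $\tilde\mu(E)\ge\mu(B_0)$. In case (ii), $\phi(E)$ contains $\mu$-almost all of $B_0$, and smooth maps between spaces of equal dimension preserve null sets.

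Hence there is a ball $U$ on which $\phi$ is a submersion and which meets $E$ in positive measure. The analytic functions $\tilde P_su_j-P_{\phi(s)}u_j$ vanish on $E\cap U$, and so on $U$. By (R2), $\phi|_U$ is affine. Analytic continuation extends the identity to $\mathbb R^m$, with the affine extension of $\phi|_U$.

In case (i), let $S$ be a Borel set of distinguishable states. Its image under $z\mapsto P_z$ is Borel and has preimage $S$. Equivalence therefore gives $\Pr(\phi(\tilde Z)\in S)=\mu(S)$. By (R1), such sets carry $\mu$. □

### A.2 Proof of Theorem 1(a)

Suppose a model with $|\mathcal X|\le n+1$ is identifiable. By (1), each symbol has either zero probability for all real $z$ or positive probability for all real $z$. Lemma 1 forces exactly $n+1$ symbols of the second kind. It also shows that $P_Z$ has a density on the open $n$-dimensional simplex.

Consider the channel that outputs the first $j\le n$ with $w_j+N_j>0$, and outputs $n+1$ if there is none. Here the $N_j$ are i.i.d. If $G$ is the distribution function of the symmetric variable $\eta_j+N_j$, then
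$$\tilde P_s\{j\}=G(s_j)\prod_{i<j}(1-G(s_i)),\qquad j\le n.$$
Taking $N_j=0$ gives $G_1=\Phi$, the normal distribution function. Taking uniform signs $N_j=\pm1$ gives $G_2=\frac12\Phi(\cdot-1)+\frac12\Phi(\cdot+1)$.

In both cases $s\mapsto\tilde P_s$ is a diffeomorphism onto the open simplex. Pulling back the law of $P_Z$ gives two equivalent models. Both are affinely related to the true one, so $G_2^{-1}\circ G_1$ is affine and $G_2$ is Gaussian. But its characteristic function $e^{-t^2/2}\cos t$ has zeros, a contradiction. □

### A.3 A criterion for rigidity

**Proposition 1.** *Let $F(z)=(P_z\{x_j\})_{j=1}^d$. Suppose there is a constant $C$ such that:*

- ***(P1)** For all $z\in\mathbb C^n$, $|\operatorname{Im}z|^2\le C\log(2+|z|+|F(z)|)$.*
- ***(P2)** Every $z\in\mathbb C^n$ has a bounded open neighbourhood $\Omega$ such that $|F(\zeta)-F(z)|\ge\tau(z)$ for $\zeta\in\partial\Omega$, where $\tau(z)=e^{-C|\operatorname{Im}z|^2}(2+|z|)^{-C}$.*
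- ***(P3)** $F^{-1}(F(z))=\{z\}$ for almost every $z\in\mathbb C^n$, and for almost every $z\in\mathbb R^n$.*

*Then $\kappa$ is rigid.*

We first need a growth estimate. Let $B_R$ be the open ball of radius $R$ about $0$ in $\mathbb C^m$.

**Lemma 3.** *Let $\phi:B_R\to\mathbb C^n$ be holomorphic with $|\operatorname{Im}\phi|\le H+C_0|\phi|^{1/2}$. For each $\alpha\in(0,1]$,*
$$|\phi(s)|\le C\,(1+H+|\phi(0)|)\,(1-|s|/R)^{-\alpha},$$
*where $C$ depends only on $\alpha,C_0,n$.*

*Proof.* Restricting to complex lines through $0$ and rescaling, we may take $m=R=1$. Replacing $\phi(s)$ by $\phi(rs)$ and later letting $r\uparrow1$, we may assume that $S=\sup_s(1-|s|)^\alpha|\phi(s)|$ is finite.

Fix $s$ and put $\delta=1-|s|$. On the disc of radius $1-\delta/2$,
$$|\operatorname{Im}\phi|\le H_\delta:=H+C_0S^{1/2}(2/\delta)^{\alpha/2}.$$
The gradient estimate for harmonic functions and the Cauchy–Riemann equations give $|\phi'(t)|\le CH_\delta/(1-\delta/2-|t|)$ there. Integrating from $0$ to $s$ yields
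$$|\phi(s)|\le|\phi(0)|+CH_\delta\log(2/\delta).$$
Multiplying by $\delta^\alpha$ and taking the supremum gives $S\le|\phi(0)|+C(H+S^{1/2})$, which implies the claim. □

*Proof of Proposition 1.* (R1) follows from (P3). For (R2), put $\tilde F(s)=(\tilde P_s\{x_j\})_j$ and translate so that $U$ is centred at $0$. By (1), $\tilde F$ is entire and $|\tilde F(s)|\le e^{|s|^2/2}$. Let $B_R$ be the largest ball about $0$ to which the germ of $\phi$ extends holomorphically. On $B_R$ we have $F\circ\phi=\tilde F$, and $\phi$ has rank $n$ almost everywhere. For finite $r\le R$, (P1) gives

$$|\operatorname{Im}\phi|\le C(1+r)+C|\phi|^{1/2}\quad\text{on }B_r, \tag{2}$$

with $C$ independent of $r$.

*Step 1: local extension.* Let $s_1\in B_R$ and $z=\phi(s_1)$. Let $B'$ be a ball centred at $s_1$ on which $|\tilde F-\tilde F(s_1)|<\tau(z)$. We claim that $\phi$ extends holomorphically to $B'$.

With $\Omega$ from (P2), consider the analytic set
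$$\Sigma=\{(s,\zeta)\in B'\times\Omega:F(\zeta)=\tilde F(s)\}.$$
It has no limit points in $B'\times\partial\Omega$, so its projection to $B'$ is proper. The fibres are compact analytic subsets of $\mathbb C^n$ and hence finite. Thus $\dim\Sigma\le m$, and the graph of $\phi$ near $s_1$ lies in an irreducible component $\Sigma_0$ of dimension $m$.

A proper projection of a pure $m$-dimensional analytic set to a ball in $\mathbb C^m$ is an analytic cover [Chirka, 1989, §§3–4]. That is, outside a proper analytic subset of the ball it is a holomorphic covering with a constant finite number of sheets.

If $\Sigma_0$ had two or more sheets, then $\phi(s)$ would lie in the exceptional null set of (P3) for almost every $s$ near $s_1$. This is impossible, because $\phi$ is a submersion almost everywhere. So $\Sigma_0$ has one sheet. Outside a proper analytic subset it is the graph of a bounded holomorphic map, which extends to $B'$ by Riemann's extension theorem. This map agrees with $\phi$ near $s_1$, and hence on the convex set $B'\cap B_R$.

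*Step 2: $\phi$ is entire.* Suppose $R<\infty$. Since $\tilde F$ is bounded on $B_R$, (P1) gives $|\operatorname{Im}\phi|^2\le C\log(2+|\phi|)$ there. Hence $\tau(\phi(s))\ge(2+|\phi(s)|)^{-C_1}$ for some $C_1\ge1$. By (2) and Lemma 3 with $\alpha=1/(2C_1)$,
$$\tau(\phi(s_1))\ge c\,\delta^{1/2}\qquad\text{whenever }|s_1|=R-\delta.$$

On the other hand, $\tilde F$ is Lipschitz on $B_{R+1}$, so it varies by at most $C\delta$ on the ball $B(s_1,2\delta)$. For small $\delta$, Step 1 therefore extends $\phi$ to all these balls. If two of them meet, their intersection is convex and contains the midpoint of their centres, which lies in $B_R$. The extensions thus agree and define $\phi$ on $B_{R+\delta}$. This contradicts the choice of $R$.

*Step 3: $\phi$ is affine.* Now (2) holds for every $r$. Lemma 3 gives $|\phi|\le C(1+r)$ on $B_{r/2}$, with $C$ independent of $r$. By Liouville's theorem, $\phi$ is affine. □

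### A.4 Proof of Theorem 1(b)

By Lemma 2 and Proposition 1, it suffices to prove (P1)–(P3) almost surely. Gaussian smoothing gives
$$F(z)=F_0(z)+\sum_{\omega\in\Lambda}\varepsilon e^{-|\omega|-|\omega|^2/2}\big(\xi_\omega\cos(\omega\cdot z)+\xi'_\omega\sin(\omega\cdot z)\big),$$
where $F_0$ is deterministic. For every realization, (1) and Cauchy's estimate give

$$\|DF(z)\|\le e^{(|\operatorname{Im}z|+1)^2/2}. \tag{3}$$

Tile $\mathbb C^n$ by closed unit cubes $D$ with centres $z_D\in\mathbb Z^n+i\mathbb Z^n$, and write $y_D=\operatorname{Im}z_D$. The weights $\pi_D=(2+|z_D|)^{-2n-1}$ are summable. Constants in the probability bounds depend only on $n$ and $\varepsilon$, unless stated otherwise.

**Proof of (P1).** Take a cube with $|y_D|$ larger than a suitable constant, and put $\omega=y_D$. For $z\in D$,
$$t:=\omega\cdot\operatorname{Im}z\ge|\omega|^2-\sqrt n\,|\omega|\ge1.$$
The real-linear map $(p,p')\mapsto p\cos(\omega\cdot z)+p'\sin(\omega\cdot z)$ from $\mathbb R^2$ to $\mathbb C$ has determinant $\cosh t\sinh t\ge e^{2t}/8$. Conditioning on all coefficients except $\xi_\omega,\xi'_\omega$, we see that $F_D(z):=e^{-|\omega|^2/2}F(z)$ has a density on $\mathbb C^d$ bounded by $e^{C|\omega|}$.

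By (3), $F_D$ is $e^{C|\omega|}$-Lipschitz on $D$. A union bound over a $\delta$-net of $D$ gives
$$\Pr\big(\min_D|F_D|\le\delta\big)\le e^{C|\omega|}\delta^{2d-2n}=e^{C|\omega|}\delta^2.$$
Take $\delta=\pi_De^{-C|\omega|}$. By Borel–Cantelli, $|F|\ge\pi_De^{|y_D|^2/2-C|y_D|}$ on all but finitely many of these cubes. Taking logarithms gives (P1) there. On all remaining cubes $|\operatorname{Im}z|$ is bounded, so (P1) holds after enlarging the constant.

**A conditional small-ball bound.** The coefficients are real, so $F(\bar z)=\overline{F(z)}$. We therefore use the pseudometric
$$\rho(z,\zeta)=\min(|z-\zeta|,|z-\bar\zeta|).$$

Put $J=2n+1$. Let $\Xi$ be the finite vector of coefficients with $|\omega|\le2J+1$, and condition on all the others. The law of $\Xi$ is at most a constant times the standard Gaussian law. We write $\Pr_*$ for probabilities when $\Xi$ is standard Gaussian.

Let $1\le j\le J$, and let $z_0,\dots,z_{j-1},\zeta$ have imaginary parts of norm at most $Y$. Suppose $\rho(\zeta,z_k)\ge1/(2J)$ and $|\operatorname{Re}(\zeta-z_k)|\le3$ for all $k<j$. We claim that, for all $\delta>0$,

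$$\Pr{}_*\big(|F(\zeta)-F(z_0)|\le\delta\ \big|\ F(z_0),\dots,F(z_{j-1})\big)\le e^{C(1+Y)}\,\delta^d\Big(1+\frac{|\operatorname{Im}\zeta|}{\delta}\Big)^{-d}. \tag{4}$$

For each $a$ in the list $z_0,\bar z_0,\dots,z_{j-1},\bar z_{j-1}$, choose a coordinate $l(a)$ with $|\zeta_{l(a)}-a_{l(a)}|\ge1/(2J\sqrt n)$. The trigonometric polynomial

$$z\mapsto\prod_a\big(e^{i(z_{l(a)}-a_{l(a)})}-1\big) \tag{5}$$

vanishes on the list and has coefficients bounded by $e^{C(1+Y)}$. Its modulus at $\zeta$ is at least $c$, because the real parts differ by at most $3<2\pi$.

Write (5) as $h_1+ih_2$, where $h_1,h_2$ are real trigonometric polynomials. Both vanish on the list, since the list is closed under conjugation. Rescaling one of them gives a real trigonometric polynomial $h$ with bounded coefficients, frequencies of norm at most $2J$, and
$$h(z_k)=0\quad(k<j),\qquad |h(\zeta)|\ge e^{-C(1+Y)}.$$

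Choose $l$ to maximize $|\operatorname{Im}\zeta_l|$. The functions $h(z)$ and $h(z)\sin(z_l-\operatorname{Re}\zeta_l)$ correspond to two coefficient vectors of norm at most $C$. Both vanish at every $z_k$. Their values at $\zeta$ are
$$v_1=h(\zeta),\qquad v_2=i\sinh(\operatorname{Im}\zeta_l)\,h(\zeta),$$
which are orthogonal in $\mathbb C=\mathbb R^2$.

For each coordinate of $F$, condition on the part of its coefficient vector orthogonal to these two directions. This fixes all $F(z_k)$. The $d$ coordinates of $F(\zeta)$ remain independent planar Gaussians, each with covariance at least $c(v_1v_1^\top+v_2v_2^\top)$. Each lies in a given disc of radius $\delta$ with probability at most $C(\delta/|v_1|)\min(1,\delta/|v_2|)$. This proves (4).

Let $\Gamma_\delta=\delta(\mathbb Z^n+i\mathbb Z^n)$ with $\delta\le1$, and let $L\ge1$. Apply (4) with $L\delta$ in place of $\delta$, and sum its right side over all $\zeta\in\Gamma_\delta$ with real part in a ball of bounded radius. The sum is at most

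$$e^{C(1+Y)}L^{2d}\,\delta^{d-n}\sum_{k\in\mathbb Z^n}(1+|k|)^{-d}\le e^{C(1+Y)}L^{2d}\,\delta. \tag{6}$$

Both the factor $\delta$ and the convergence of the series use $d=n+1$.

**Proof of (P2).** Call $D$ *$\delta$-bad* if there are $z_0\in D$ and $z_1,\dots,z_J$ with $\rho(z_j,z_0)=j/J$ and $|F(z_j)-F(z_0)|\le\delta$ for every $j$. If $D$ is not $\delta$-bad, then for each $z\in D$, one of the bounded open sets $\{\zeta:\rho(\zeta,z)<j/J\}$ has $|F-F(z)|>\delta$ on its boundary.

Suppose $D$ is $\delta$-bad, with $\delta$ below a small constant, and round the points to $\Gamma_\delta$. The rounded points are $1/(2J)$-separated in $\rho$, and their real parts differ by at most $3$. By (3), they satisfy $|F(z_j)-F(z_0)|\le L\delta$ with $L=e^{C(1+|y_D|^2)}$.

Take a union bound over such grid tuples and pass to $\Pr_*$. There are at most $C\delta^{-2n}$ choices of $z_0$. Applying (4) successively to $z_1,\dots,z_J$ and summing by (6) gives
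$$\Pr(D\text{ is }\delta\text{-bad})\le e^{C(1+|y_D|^2)}\delta^{J-2n}=e^{C(1+|y_D|^2)}\delta.$$
Take $\delta=\pi_De^{-C(1+|y_D|^2)}$. Borel–Cantelli gives (P2) on all but finitely many cubes. Letting $\delta\to0$ in the same bound shows that, almost surely, each cube fails to be $\delta$-bad for some $\delta>0$. Enlarging the constant then covers the remaining cubes.

**Proof of (P3).** Fix $z\in\mathbb C^n$ and a compact set $S\subset\mathbb C^n\setminus\{z,\bar z\}$. If $t\ne0$, then $e^{it}$ and $e^{i\sqrt2t}$ are not both equal to $1$. In (5), use the list $z,\bar z$ and allow each factor to have frequency $1$ or $\sqrt2$. By compactness, the product can be chosen bounded away from zero at $\zeta$, uniformly for $\zeta$ in a neighbourhood of $S$. All frequencies that arise belong to $\Lambda$ and have norm at most $2J+1$.

Thus (4) and (6) hold on that neighbourhood with $j=1$, $z_0=z$, and constants depending on $z$ and $S$. Rounding $\zeta$ to $\Gamma_\delta$ gives $\Pr(F(z)\in F(S))\le C\delta$ for all small $\delta$, so this probability is zero.

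If $z\ne\bar z$, the determinant computation in the proof of (P1), with a unit frequency, shows that $F(z)$ has a density on $\mathbb C^d$. Hence $F(\bar z)=\overline{F(z)}\ne F(z)$ almost surely.

Exhausting by compact sets, we get $F^{-1}(F(z))=\{z\}$ almost surely for each fixed $z$. The set of pairs (coefficients, $z$) where this fails is $\sigma$-compact, and so measurable. Fubini's theorem on $\mathbb C^n$ and on $\mathbb R^n$ gives (P3). □

### A.5 Proof of Theorem 2

Write $\Psi=\Psi_\kappa$ and $\hat\Psi=\Psi_{\hat\kappa}$.

*Compactness.* Since $\|\psi\|\le1$, differentiating (1) shows that every $\Psi_{\tilde\kappa}$ is 1-Lipschitz. Given a sequence of channels, consider the joint laws of $(W,X)$ with $W\sim\mathcal N(0,I)$. They are tight, and any weak limit disintegrates into a channel. We have
$$P_zu_j=\mathbb E\big[u_j(X)e^{z\cdot W-|z|^2/2}\big],$$
and the integrand is uniformly integrable. Hence the family of all $\Psi_{\tilde\kappa}$ is compact under locally uniform convergence. In particular, the minimum in step 2 of the algorithm exists.

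*Consistency.* For independent centred Hilbert-space variables of norm at most $2$, Pinelis [1994] gives

$$\Pr(\|\text{average of }t\text{ variables}\|\ge\delta)\le2e^{-t\delta^2/8}. \tag{7}$$

By Borel–Cantelli, $\max_q\|\bar\psi_q-\Psi(Z_q)\|\to0$ almost surely. The true model is feasible in step 2, so

$$\max_{q\le Q}\|\hat\Psi(\hat z_q)-\Psi(Z_q)\|\to0. \tag{8}$$

Almost surely, the $Z_q$ are distinguishable and dense in $\operatorname{supp}\mu$, and any $n+1$ of them are affinely independent. Also, the average reward of $q\in I_a$ under $a$ converges to $\theta_a^\top Z_q$. We work on this event.

Every subsequence of $Q$ has a further subsequence along which $\hat\Psi\to\Psi_{\tilde\kappa}$ for some $\tilde\kappa$. By (8), the compact set $\Psi_{\tilde\kappa}(\mathcal Z)$ contains $\Psi(\operatorname{supp}\mu)$. Lemma 2(ii) gives $\Psi_{\tilde\kappa}=\Psi\circ\phi$ with $\phi(s)=As+b$ invertible. By (8) and distinguishability, $\phi(\hat z_q)\to Z_q$ for each $q$. Hence $\hat r_a\to\theta_a^\top\phi$ uniformly on $\mathcal Z$.

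By Lemma 1, $D\Psi(z_0)$ is injective at some fixed $z_0$. Since $\Psi\circ\phi$ is 1-Lipschitz, $\|D\Psi(z_0)A\|\le1$, which bounds $\|A\|$. Moreover, $\phi(\mathcal Z)$ contains $Z_1\in\mathcal Z$. So $\phi(\mathcal Z)$ lies in a closed ball $\mathcal K$ that depends only on $\kappa,\psi,\mathcal Z$.

Since the subsequence was arbitrary, there are invertible affine maps $\phi_Q$ with $\phi_Q(\mathcal Z)\subset\mathcal K$ and $\Psi(\operatorname{supp}\mu)\subset\Psi(\phi_Q(\mathcal Z))$ such that

$$\sup_{\mathcal Z}\|\hat\Psi-\Psi\circ\phi_Q\|\to0,\qquad\max_a\sup_{\mathcal Z}|\hat r_a-\theta_a^\top\phi_Q|\to0. \tag{9}$$

Together with (8) and distinguishability, this proves (a).

*Regret.* Almost every $z\in\operatorname{supp}\mu$ is distinguishable and has injective $D\Psi(z)$. For such $z$,
$$\ell(z):=\inf_{z'\in\mathcal K\setminus\{z\}}\frac{\|\Psi(z')-\Psi(z)\|}{|z'-z|}>0.$$
Put $\delta=\ell(z)\Delta/20$, and take $Q$ so large that the errors in (9) are at most $\delta$ and $\Delta/4$.

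Suppose that at time $t$ the average of $\psi$ is within $\delta$ of $\Psi(z)$. The minimum in step 4 is then at most $2\delta$, so $\|\Psi(\phi_Q(\hat z_t))-\Psi(z)\|\le4\delta$. It follows that $|\phi_Q(\hat z_t)-z|\le\Delta/5$. Every estimated reward has error less than $\Delta/2$, and an optimal action is played. By (7),
$$\sup_T\mathrm{Reg}_T(z)\le\bar\Delta\sum_{t\ge1}2e^{-t\delta^2/8}\le16\bar\Delta/\delta^2,$$
which is (b). □

### A.6 Proof of Theorem 3

Call $v\in\mathbb R^n$ an *anchor* of $\kappa$ if there is an integer $p$ with the following property. For each integer $M\ge1$ there are a constant $C_M$, a Schwartz seminorm $\|\cdot\|_M$, and test functions $(u_\lambda)_{\lambda\ge1}$ such that

$$\|u_\lambda\|_\infty\le C_M\lambda^p,\qquad\Big|\int(\kappa u_\lambda)f\,dw-f(v)\Big|\le\lambda^{-M}\|f\|_M \tag{10}$$

for all Schwartz functions $f$. It is important that $p$ does not depend on $M$.

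**Lemma 4.** *A channel with affinely independent anchors $v_0,\dots,v_n$ is rigid.*

*Proof.* By (10), $P_z$ determines all $\gamma(v_j-z)$, and their ratios determine $z$. This gives (R1). For (R2), it suffices to show that $\phi$ is affine on each closed segment in $U$. Parametrize the segment by $s\in[-1,1]$.

Fix an anchor $v$ and take $M=4p+5$. The entire functions $e_k(s)=\tilde P_s(u_{2^{k+1}}-u_{2^k})$ satisfy
$$|e_k|\le C2^{-kM}\ \text{ on }[-1,1],\qquad|e_k(s)|\le C2^{kp}e^{C|s|^2}\ \text{ on }\mathbb C,$$
by (10) and (1). Apply the three-circles theorem to $t\mapsto e_k((t+1/t)/2)$ with radii $1,r,r^{5/4}$. On $|t|=r$ it gives the bound $C2^{-k}e^{Cr^{5/2}}$. Summing over $k$ shows that $\gamma(v-\phi(s))$ extends to an entire function of order at most $5/2$.

Let $h_j$ be this extension for $v_j$. Near $0$, $\phi$ is a real affine function of $(\log h_j)_j$, and

$$\log h_0=\text{const}-\tfrac12(\phi-v_0)\cdot(\phi-v_0). \tag{11}$$

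These identities persist on the largest disc about $0$ that is free of zeros of the $h_j$. Suppose some $h_j$ vanishes at a boundary point $s_0$. Along the radius to $s_0$, put $L=-\log|s-s_0|$. Then $\log h_j=-m_jL+O(1)$ with integers $m_j\ge0$, so $\phi=aL+O(1)$ with $a\in\mathbb R^n$. Comparing the $L^2$ terms in (11) gives $a=0$. So $\phi$ is bounded along the radius, and no $h_j$ can vanish at $s_0$, a contradiction.

The $h_j$ therefore have no zeros. By Hadamard's factorization theorem, each $\log h_j$ is a polynomial of degree at most two. Hence $\phi$ is a real polynomial, and (11) forces its degree to be at most one. □

**Anchors in (a) and (b).** For each designated point $v$, we find $\chi\in C_c^\infty(\mathbb R)$, $p_1>0$, $c_v\ne0$ and linear functionals $L_j$ such that, for every $M$,

$$\lambda^{p_1}\int e^{i\lambda(g-g(v))}\chi(g)f\,dw=c_vf(v)+\sum_{j=1}^{M-1}\lambda^{-j}L_jf+O(\lambda^{-M}\|f\|_M). \tag{12}$$

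This makes $v$ an anchor. Indeed, put $u^0_\lambda(x)=c_v^{-1}\lambda^{p_1}e^{i\lambda(x-g(v))}\chi(x)$. Solve the Vandermonde system $\sum_{k=1}^Mt_k=1$ and $\sum_kt_kk^{-j}=0$ for $1\le j<M$. Then $u_\lambda=\sum_kt_ku^0_{k\lambda}$ satisfies (10) when $N=0$. For general $N$, divide the Fourier transform of this function by the characteristic function of $N$. The resulting test function has the required conditional mean given $g(W)$, and its supremum is at most $C_M\lambda^{p_1+p_0}$.

In case (a), choose $\chi=1$ near $g(v)$, with support so small that $v$ is the only critical point in the compact set $g^{-1}(\operatorname{supp}\chi)$. Then (12), with $p_1=n/2$, is the stationary phase expansion [Hörmander, 1983, Theorems 7.7.1 and 7.7.5].

In case (b), the hyperplanes $a_j\cdot w+b_j=0$ are in general position for almost all weights. Their arrangement then has $n+1$ affinely independent vertices. The slope of $g$ along an edge is a nonzero linear form in $(c_j)$, and so is the difference between its values at two vertices. We may therefore assume that all $c_j\ne0$, that $g$ is nonconstant on every edge, and that its vertex values are distinct. Choose $\chi=1$ near $g(v)$ and $\chi=0$ near the other vertex values.

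Every face $E$ of positive dimension contains an edge, so it has a constant tangent vector $e$ with $\partial_eg=1$. With $\mathbf n$ the outward normal, the divergence theorem gives
$$\int_Ee^{i\lambda g}h=\frac1{i\lambda}\Big(\int_{\partial E}e^{i\lambda g}h\,(e\cdot\mathbf n)-\int_Ee^{i\lambda g}\partial_eh\Big).$$
On each cell, $h=\chi(g)f$ is the restriction of a Schwartz function. Iterating the identity $n+M$ times leaves vertex terms and a remainder of order $\lambda^{-n-M}$. Only $v$ contributes, which gives (12) with $p_1=n$.

To see that $c_v\ne0$, use as coordinates $t_1,\dots,t_n$ the preactivations that vanish at $v$. Near $v$ we have $g=g(v)+\sum_jg_j(t_j)$, where $g_j$ has distinct nonzero slopes $k_j^\pm$ on the two half-lines. For a product function $f$ supported near $v$, the integral factorizes. It follows that $c_v$ is a nonzero multiple of $\prod_j(1/k_j^+-1/k_j^-)$. Lemma 4 now proves (a) and (b).

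**Recovery of $g$.** By Lemma 2, an equivalent model has $\tilde P_s=P_{As+b}$. Apply (10) with $M=1$ to $f=e^{-|y|^2/2}\gamma(\cdot-b-iy)$. Its seminorms grow polynomially in $|y|$, while $|f(v)|$ is a positive constant. Taking $\lambda$ polynomial in $|y|$ gives a test function $u$ with
$$\|u\|_\infty\le C(1+|y|)^C,\qquad|P_{b+iy}u|\ge ce^{|y|^2/2}.$$
Set $y=Ay'$ and compare with the bound (1) for $\tilde P_{iy'}$. This gives $\|A\|\le1$.

Thus $\eta$ has the law of $A\tilde\eta+\eta''$, with independent $\eta''\sim\mathcal N(0,I-AA^\top)$. Gaussian convolution is injective on bounded functions, so $\tilde\kappa(\cdot\mid w)$ is the law of $g(Aw+b+\eta'')$ for almost every $w$. If this law is a point mass, continuity makes $g$ invariant along the range of $I-AA^\top$. By (R1), that range is zero, and $\tilde g(w)=g(Aw+b)$ almost everywhere.

**Proof of (c).** Item $j$ equals one with probability $\Phi(\alpha_j\cdot z+\beta_j)$, where $(\alpha_j,\beta_j)=(a_j,b_j)/\sqrt{1+|a_j|^2}$. For almost all weights, $\alpha_1,\dots,\alpha_n$ form a basis and $\alpha_0=\sum_{j\ge1}c_j\alpha_j$, with $1,c_1,\dots,c_n$ linearly independent over the real algebraic numbers. The basis property gives (R1).

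For (R2), restrict $\phi$ to a line and put $\zeta_j=\alpha_j\cdot\phi+\beta_j$. Then $\zeta_0-\sum_{j\ge1}c_j\zeta_j$ is constant. Each $\Phi\circ\zeta_j$ extends to an entire function $f_j$ with $|f_j(s)|\le e^{C|s|^2}$.

Suppose the largest disc about $0$ on which all $\zeta_j$ are holomorphic is finite. Let $s$ approach a boundary point $s_0$ radially, and put $L=-\log|s-s_0|$. The cluster set of $\zeta_j$ is connected, and its finite points lie in the discrete set $\Phi^{-1}(f_j(s_0))$. So $\zeta_j$ has a finite limit or tends to infinity. In the first case it extends across $s_0$, since $\Phi'$ has no zeros.

In the second case, we use $\Phi(-\zeta)=1-\Phi(\zeta)$ and the standard expansion
$$1-\Phi(\zeta)\sim\frac{e^{-\zeta^2/2}}{\sqrt{2\pi}\,\zeta}\qquad(|\zeta|\to\infty,\ \operatorname{Re}\zeta\ge0).$$
Since $\Phi(\zeta_j)$ is bounded, $\zeta_j$ eventually avoids the imaginary axis. Say it stays in the right half-plane, and let $m_j$ be the order of vanishing of $1-f_j$ at $s_0$. Taking continuous logarithms gives $\zeta_j^2/2+\log\zeta_j=m_jL+O(1)$. Hence $m_j\ge1$ and $\zeta_j\sim\sqrt{2m_jL}$. The left half-plane is symmetric.

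In all cases, $\zeta_j/\sqrt{2L}\to\pm\sqrt{m_j}$ for an integer $m_j\ge0$, and $\zeta_j$ extends across $s_0$ if $m_j=0$. The linear relation gives $\pm\sqrt{m_0}=\sum_{j\ge1}\pm c_j\sqrt{m_j}$, which forces every $m_j=0$. So all $\zeta_j$ extend across every boundary point, a contradiction. They are therefore entire.

Finally, let $M(r,h)=\max_{|s|=r}|h(s)|$. Pólya's inequality [1926] states that $M(r,k\circ h)\ge M(cM(r/2,h),k)$ for entire $k,h$ with $h(0)=0$ and an absolute constant $c>0$. Take $h=\zeta_j-\zeta_j(0)$ and $k=\Phi(\cdot+\zeta_j(0))$. Since $M(r,k)\ge e^{r^2/3}$ for large $r$, the bound on $f_j$ gives $M(r,h)=O(r)$. Each $\zeta_j$ is affine, and so is $\phi$. □
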